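# Synchronizing Rankings from Deletions Near the Genie-Aided Limit with Logarithmic Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter holds a permutation of $n$ items, and a receiver holds what remains of it after $d$ deletions, with $n$ and $d$ known to both. Even with the help of a genie, exact synchronization takes $G=\log(n!/(n-d)!)$ bits. For random deletions, the limited feedback protocol of Su and Milenkovic comes within a factor of five of $G$ and uses at most $6(d-1)$ feedback bits, both on average. For every fixed $\varepsilon>0$, all sufficiently large $n$ and every $d$, we give a deterministic polynomial-time protocol that uses at most $(1+\varepsilon)G$ bits, of which only $O(\log d)+O_\varepsilon(1)$ are feedback. These bounds hold for every permutation and every deletion pattern. One feedback bit suffices if the transmitter may toss coins and the forward cost is measured in expectation. Without a bound on running time, $O(\log(2/\varepsilon))$ feedback bits suffice in the worst case.

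## I. Introduction

Playlists, priority lists and search results are rankings, that is, orderings of distinct items. Copies of a ranking are often kept at several sites, and a copy that has lost some entries has to be repaired from an intact one. The repair should cost little more than a description of the lost information, even when the damaged site can send almost nothing back.

Interactive synchronization of strings has been studied in [2]–[4], among other works. Su and Milenkovic [1] posed the problem for rankings. The transmitter has a permutation $\sigma$ of $n$ symbols, and the receiver has a sequence $\tau$ obtained from it by $d$ deletions. The receiver must recover $\sigma$ exactly over a noiseless two-way link. The benchmark is the genie-aided limit
$$G=\log\frac{n!}{(n-d)!}.$$
Two regimes are distinguished in [1].

- *Unrestricted feedback.* The receiver can name the missing symbols, for a total cost of about $G+\log\binom nd$ bits.
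- *Limited feedback.* The receiver may send $O(d\log d)$ bits, however large $n$ is. The main theorem of [1] gives, for uniformly random deletions, forward and feedback costs
$$\mathbb E[N_{T\to R}]\le(5d-2)\log n-2d\log d-d,\qquad \mathbb E[N_{R\to T}]\le 6(d-1).\tag{1}$$

Better constants follow from work on codes. For fixed $d$, the syndromes of Wang, Nguyen, Chee and Vu [5] give a one-way protocol with $(3d-1+o(1))\log n$ bits. Syndromes of the same size underlie the recent systematic codes of [6]. Greedy coloring gives an inefficient one-way protocol with at most $\lceil 2G\rceil$ bits. For strings over a fixed alphabet and fixed $d\ge2$, En Gad [7] obtained codes with redundancy $(2d-1+o(1))\log n$. For binary strings, coefficients close to $d$ are known if the deletions are oblivious and decoding may fail [8].

The closest result in terms of communication is Orlitsky's general three-message scheme [2], which yields $G+O(\log G)$ bits in total. It relies on exhaustive search, however, and its feedback grows with $n$.

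Our contributions are three protocols with zero error. Fix $\varepsilon\in(0,1)$, let $n\ge n_0(\varepsilon)$, and let $1\le d\le n$.

1. Our main result, Theorem III.5, is a deterministic polynomial-time protocol such that, for every permutation and every deletion pattern,
$$N_{T\to R}+N_{R\to T}\le(1+\varepsilon)G,\qquad N_{R\to T}=O\big(\log d+\varepsilon^{-1}\log(2/\varepsilon)\big).$$
2. If the transmitter has private coins, a polynomial-time protocol with one feedback bit has expected forward cost at most $(1+\varepsilon)G$ on every input (Theorem IV.1).
3. If running time is unrestricted, a deterministic protocol has worst-case forward cost at most $(1+\varepsilon)G$ with at most $3\log(1/\varepsilon)+19$ feedback bits (Theorem V.1).

Compared with (1), the main result replaces the factor five by $1+\varepsilon$, makes the feedback logarithmic in $d$, and holds in the worst case. To our knowledge, it is the first polynomial-time limited feedback protocol for multiple deletions that approaches $G$. The results are asymptotic, and we make no attempt to keep $n_0(\varepsilon)$ small.

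Several ingredients are borrowed. Anchors and Varshamov–Tenengolts (VT) syndromes are used in [1], [3]. Cutting a file at points selected by a hash goes back to Manber [9], and erasure coding of per-block data appears in Irmak, Mihaylov and Suel [10]. We also use the successor map of [5] and the small-bias spaces of [11], [12].

Section II collects notation and tools. Section III proves the main result. Sections IV and V treat one-bit and constant feedback, respectively.

## II. Notation and Preliminaries

A *ranking* of a set lists each of its elements once. The transmitter's input $\sigma$ is a ranking of $[n]=\{1,\dots,n\}$. For $A\subseteq[n]$, the projection $\sigma_A$ is the subsequence formed by the symbols in $A$, and likewise for other sequences. The set of deleted symbols is $D$, where $|D|=d$, and $\tau=\sigma_{[n]\setminus D}$. Symbols outside $D$ are *survivors*.

As in [1], both parties know $n$ and $d$. The receiver therefore also knows $D$. In all our protocols the listener knows the length of the next message in advance, so silence carries no information.

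Logarithms are binary. Throughout, $\varepsilon\in(0,1)$ is fixed, $u$ is the least power of two with $u\ge16/\varepsilon$, and
$$\lambda=\lceil\log(n+1)\rceil .$$
We assume that $n$ is large in terms of $u$. Every $o(\cdot)$ refers to $n\to\infty$ and is uniform in $d$, $\sigma$ and $D$. Constants in $O(\cdot)$ are absolute.

**Definition II.1.** Given a ranking and a set of its symbols, called *anchors*, cut the ranking immediately before each anchor. The pieces are the *blocks*. They are numbered from $0$, and block $0$ is the possibly empty part before the first anchor. The *label* of a symbol is the number of its block.

We use two known facts.

*Reed–Solomon checks* [13]. Let $\alpha_1,\dots,\alpha_N$ be distinct elements of $\mathbb F_{2^h}$. The $i$-th *check* of $x\in\mathbb F_{2^h}^N$ is $\sum_j\alpha_j^{i-1}x_j$, with $0^0=1$. The first $e+2t$ checks determine $x$, in polynomial time, from any copy with at most $e$ erasures and $t$ errors. Sending $m$ checks always means sending the first $m$. Integers below $2^h$ and strings of at most $h$ bits are identified with field elements.

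*VT syndromes* (Levenshtein [14]). A ranking $\pi$ of a known set of $N$ integers is determined by any subsequence of length $N-1$ together with its *VT syndrome* $\sum_{i:\pi_i>\pi_{i+1}}i \bmod N$. It can be found by trying all $N$ insertions.

The first lemma is a nested form of the construction in [5].

**Lemma II.1.** Let $A$ be a known set of at most $W$ integers. Each ranking $\pi$ of $A$ has *successor syndromes* $z_1,z_2,\dots$, of $3\lceil\log(W+1)\rceil$ bits each, with the following property. For every $r$, the ranking $\pi$ can be computed in polynomial time from $z_1,\dots,z_r$ and any subsequence that lacks at most $r$ symbols.

*Proof.* Rename the symbols $1,\dots,|A|$ in increasing order, and put a sentinel $0$ at both ends of $\pi$. Let $s(y)$ be the symbol following $y$, for $0\le y\le|A|$. The vector $s$ determines $\pi$. Let $z_i$ consist of its checks $3i-2$, $3i-1$ and $3i$.

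Read successors from the subsequence instead. The entries of the deleted symbols are erased. Any other entry is wrong only if its true value is a deleted symbol. This gives at most $r$ erasures and $r$ errors, which $3r$ checks correct. ∎

Anchors will be selected by coloring the symbols with $k$ colors. Whenever $k$ has been specified, we put
$$w=k\lambda^2 .$$
A *window* of a sequence is a set of $w$ consecutive symbols. A set is *deficient* under a coloring if some color does not occur in it.

**Lemma II.2.** Let $k$ be a power of two with $2\le k\le\lambda$, and let $2\le P\le n^2$. There is a family $\mathcal C(k,P)$ of polynomial-time computable $k$-colorings of $[n]$, indexed by seeds of at most
$$\Big(2+\frac{4\log k}{\log\lambda}\Big)\log P+O(\log\log n)\tag{2}$$
bits, such that each $w$-subset of $[n]$ is deficient for at most a fraction $1/P$ of the seeds.

*Proof.* We use the sample space of [11], [12]. Write $k=2^\kappa$, so that a coloring consists of $\kappa n$ bits. Put $t=\kappa w$ and $h=\lceil\log(\kappa n)\rceil$. Assign distinct elements $\alpha_i\in\mathbb F_{2^h}$ to the bit positions. Read the $th$ bits of $(1,\alpha_i,\dots,\alpha_i^{t-1})$ as the coefficients of a binary polynomial $g_i$ of degree less than $th$. By the Vandermonde determinant, every nonempty sum of at most $t$ of the $g_i$ is nonzero.

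A seed is a pair $(a,b)\in\mathbb F_{2^s}^2$, and bit $i$ is the binary inner product of $g_i(a)$ and $b$. The parity of a nonempty set of at most $t$ bits is uniform unless $a$ is a root of the corresponding sum. Hence its $\pm1$ character has expectation between $0$ and $th2^{-s}$.

Fix a $w$-set and a color $c$. Let $m=\lceil\log(2kP)/\log\lambda\rceil$, which is at most $\lambda$. Choose disjoint subsets $W_1,\dots,W_m$ of the $w$-set, each of size $k\lambda$. For a coloring $\chi$, put
$$Z_j=\frac1{k\lambda}\sum_{y\in W_j}\big(1-k\,\mathbf 1[\chi(y)=c]\big).$$
If $c$ does not occur in the $w$-set, then $\prod_jZ_j^2=1$.

Each summand is a signed sum of $k-1$ characters. So $\prod_jZ_j^2$ is a combination of characters on at most $t$ bits, with coefficients of total absolute value at most $k^{2m}$. Its constant coefficient is its mean under a fully random coloring, namely $((k-1)/(k\lambda))^m\le\lambda^{-m}$. Therefore
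$$\Pr[c\text{ does not occur}]\le\mathbb E\prod_jZ_j^2\le\lambda^{-m}+k^{2m}th2^{-s}.$$
With $s=\lceil\log(2kP\cdot k^{2m}th)\rceil$, both terms are at most $1/(2kP)$. A union bound over the colors gives $1/P$. Finally, $m\le\log P/\log\lambda+3$, so $2s$ obeys (2). ∎

The seed length is always at most $6\log P+O(\log\log n)$. In particular, the whole family can be searched in polynomial time.

## III. Synchronization from Arbitrary Deletions

Each $\tau$ has $2^G$ *parents*, meaning permutations of $[n]$ that contain it as a subsequence. For fixed $\tau$, the strings sent forward by different parents form a prefix-free code. So $G$ forward bits are needed in the worst case, and also on average over a uniform parent, whatever the feedback. Fixing the coins extends the average bound to randomized zero-error protocols.

The geometric mean of $n-d+1,\dots,n$ is at least $(n!)^{1/n}\ge n/\mathrm e$. Hence, uniformly in $d$,
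$$G=(1-o(1))\,d\log n .\tag{3}$$
We can thus afford one Reed–Solomon check per deletion and little else.

The plan is to index the vector of labels by *symbols* rather than by positions. If no anchor is deleted, every survivor keeps its label. The deletions then become $d$ erasures at coordinates that the receiver knows, and $d$ checks reveal which symbols belong to each block. We first show that the order inside short blocks can be restored cheaply. We then show how to agree on suitable anchors with little feedback.

### A. Synchronization within short blocks

A check on a vector of length $n$ costs about $\log n$ bits even if the entries are single bits. A short feedback message removes most of this cost.

**Lemma III.1.** Let $v\in\{u,u^2\}$. The transmitter holds at most $n$ strings of $b\le\lambda^{2/3}$ bits each. The receiver lacks at most $d$ of them and knows which ones. It can recover them by sending one of $dv^3$ indices and receiving at most $(2/v+o(1))d\log n$ bits.

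Moreover, from the positions of the missing strings, the receiver can compute a set of *good* indices for which recovery succeeds. At least a fraction $1-1/v$ of the indices are good.

*Proof.* Put $K=dv^3$, and let $Q$ be the least power of two with $Q\ge\max\{K,n^{1/v}\}$. Since $Q^v\ge n$, we can assign to the positions $j$ distinct polynomials $f_j$ over $\mathbb F_Q$ of degree less than $v$. The indices are $K$ fixed elements of $\mathbb F_Q$. Under index $a$, the *class* of position $j$ is $f_j(a)$.

Call a missing position *crowded* if it shares its class with another missing position. Two positions share a class for fewer than $v$ indices. So the mean number of crowded positions is at most $d^2v/K=d/v^2$. Call $a$ good if at most $d/v$ positions are crowded. Markov's inequality gives the stated fraction.

Given a good index, consider the bitwise sum modulo two of the strings in each class. At most $d$ of these $Q$ sums are unknown to the receiver.

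- If $K\ge n^{1/v}$, the transmitter sends all the sums. This takes at most $2Kb=o(d\log n)$ bits.
- Otherwise $2^b\le Q<2n^{1/v}$, and it sends $d$ checks of the vector of sums over $\mathbb F_Q$. This takes at most $d(1+v^{-1}\log n)$ bits.

The sums reveal every missing string that is not crowded. The transmitter also sends $\lfloor d/v\rfloor$ checks of the original vector over $\mathbb F_{2^\lambda}$, and these reveal the rest. ∎

**Lemma III.2.** Let $B_1,\dots,B_N$ be disjoint nonempty subsets of $[n]$, known to both parties, each of size at most $\lambda^6$. The receiver can learn all the projections $\sigma_{B_j}$ by sending one of $du^3$ indices and receiving at most $(2/u+o(1))d\log n$ bits. It can compute a set of good indices for which this succeeds, forming a fraction at least $1-1/u$ of all indices.

*Proof.* Apply Lemma II.1 with $W=\lambda^6$ to each $\sigma_{B_j}$. Group its successor syndromes into consecutive *packets* of $R=\lceil\sqrt\lambda\rceil$ syndromes. A packet has $O(\sqrt\lambda\log\lambda)\le\lambda^{2/3}$ bits.

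At most $d$ of the sets meet $D$, and the receiver can compute the packets of all the others. By Lemma III.1 with $v=u$, it obtains the first packet of every set.

Suppose it has the first $i$ packets of every set. It then recovers each $\sigma_{B_j}$ with at most $iR$ deletions and computes the later packets of these sets. At most $\lfloor d/(iR)\rfloor$ sets remain. That many checks over $\mathbb F_{2^\lambda}$, applied to the vector of $(i+1)$-th packets, supply all the $(i+1)$-th packets.

The transmitter sends these checks for all $i\le\lambda^6$, which needs no further feedback. Every $\sigma_{B_j}$ is then recovered. The additional cost is at most
$$\frac{\lambda d}{R}\sum_{i\le\lambda^6}\frac1i=O\big(d\sqrt\lambda\log\lambda\big)=o(d\log n).\qquad∎$$

Both procedures run in polynomial time, and their message lengths do not depend on the number of strings or sets.

### B. Many deletions

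Suppose that $d\ge\lambda/2$. Then $\log\log n=O(\log d)$, so the receiver can afford to send a seed of $O(\log\log n)$ bits. On the other hand, it cannot in general keep all deleted symbols out of the anchor set, and a deleted anchor hides the labels of nearby survivors.

We therefore first synchronize the projection onto a set $M$ with few deletions. We then keep only every $w$-th element of $M$ as an anchor. In this subsection $k=u$.

> **Protocol 1: Many Deletions**
>
> 1. The transmitter sends the seed of a coloring $\chi_1\in\mathcal C(k,2n)$ under which no window of $\sigma$ is deficient.
> 2. The receiver picks a color $c_1$ that $\chi_1$ gives to at most $d/k$ deleted symbols. Call a window of $\tau$ *bare* if it avoids $\chi_1^{-1}(c_1)$. The receiver picks $\chi_2\in\mathcal C(k,w^3)$ under which at most a fraction $w^{-3}$ of the bare windows are deficient. It picks a color $c_2$ that $\chi_2$ gives to at most $d/k$ deleted symbols. It sends $c_1$, $c_2$ and the seed of $\chi_2$.
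> 3. Let $M=\chi_1^{-1}(c_1)\cup\chi_2^{-1}(c_2)$. The transmitter sends $\lfloor2d/k\rfloor$ successor syndromes of $\sigma_M=(m_1,m_2,\dots)$, with $W=n$.
> 4. The receiver sends a residue $\theta$ for which $\{m_i:i\equiv\theta \pmod w\}$ contains at most $2d/(kw)$ deleted symbols. This is the anchor set.
> 5. The transmitter sends $\lfloor(1+3/k)d\rfloor$ checks, over $\mathbb F_{2^\lambda}$, of the vector whose $y$-th entry is the label of $y$ in $\sigma$.
> 6. The parties apply Lemma III.2 to the nonempty blocks.

The following terminology describes the effect of deleted anchors. The surviving elements of $M$ divide the rest of $\tau$ into *runs*, which may be empty. Each deleted anchor lies, in $\sigma$, between the two delimiters of exactly one run, where the ends of the sequence also count as delimiters. Call such a run *spoiled*.

A receiver that knows $\sigma_M$ and $\theta$ can identify the spoiled runs. It knows the labels of the elements of $M$. It also knows the labels in every unspoiled run: they equal the label of the left delimiter, or $0$ for the first run. Thus:

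$(\ast)$ *The only unknown labels belong to deleted symbols and to symbols in spoiled runs.*

**Theorem III.3.** Let $\lambda/2\le d\le n$. For all $\sigma$ and $D$, Protocol 1 delivers $\sigma$ to the receiver in polynomial time, and
$$N_{T\to R}\le\big(1+11/u+o(1)\big)d\log n,\qquad N_{R\to T}=O(\log d+\log u).$$

*Proof.* Under a random member of $\mathcal C(k,2n)$, the expected number of deficient windows of $\sigma$ is at most $1/2$. So $\chi_1$ exists. The choices of $c_1$, $\chi_2$ and $c_2$ exist by averaging. Since $|M\cap D|\le2d/k$, the receiver learns $\sigma_M$ in Step 3, and $\theta$ exists by averaging. All these choices can be found by exhaustive search in polynomial time.

Next we count the symbols in spoiled runs. A bare window is not a window of $\sigma$, so some deleted symbol lies in $\sigma$ between its first and last elements. Each deleted symbol does so for fewer than $w$ windows of $\tau$. Hence there are at most $dw$ bare windows.

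A window of $\tau$ that avoids $M$ is bare and is deficient under $\chi_2$. There are at most $d/w^2$ such windows, and they cover every run of length at least $w$. These long runs therefore contain at most $d/w\le d/k$ symbols in total. There are at most $2d/(kw)$ spoiled runs, so those shorter than $w$ contain at most $2d/k$ symbols. By $(\ast)$, at most $(1+3/k)d$ labels are unknown, and Step 5 recovers them.

Every window of $\sigma$ meets $M$. So any $w^2$ consecutive symbols of $\sigma$ include $w$ consecutive elements of $\sigma_M$, one of which is an anchor. Each block thus has at most $w^2\le\lambda^6$ symbols. Step 6 recovers the order within the blocks, and concatenating them gives $\sigma$.

Step 1 costs $O(\log n)=o(d\log n)$ forward bits. Steps 3, 5 and 6 cost at most $6d\lambda/u$, $(1+3/u)d\lambda$ and $(2/u+o(1))d\log n$ bits. Their sum gives the forward bound.

The feedback consists of two colors, one seed of $O(\log\log n)$ bits, one residue modulo $w\le\lambda^3$, and one of $du^3$ indices. Since $\lambda\le2d$, this is $O(\log d+\log u)$ bits. ∎

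### C. Few deletions

Now let $2\le d<\lambda/2$, and let $k$ be the least power of two exceeding $d$. Then $k\le2d<\lambda$, and under any $k$-coloring some color contains no deleted symbol.

The difficulty here is the transmitter's seed. Making every block short by means of Lemma II.2 costs about $2\log n$ bits, which is too much when $d$ is bounded. We therefore send short seeds one at a time, each of which shrinks the region covered by long blocks. A deleted symbol that stays in this region becomes cheaper to locate. As long as two deleted symbols stay, their savings pay for the next seed. A single remaining deletion is corrected by a VT syndrome.

Put $\eta=1/u$ if $d<u$, and $\eta=1$ otherwise. Put $P=2wn^\eta$.

> **Protocol 2: Few Deletions**
>
> Start with $A=[n]$. While $|A\cap D|\ge2$, repeat Steps 1–6.
>
> 1. The transmitter sends the seed of a coloring in $\mathcal C(k,P)$ under which at most $|A|/P$ windows of $\sigma_A$ are deficient.
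> 2. The receiver names a color that contains no deleted symbol. The elements of $A$ with this color are the anchors of $\sigma_A$.
> 3. For $i=0,\dots,d$, the transmitter sends the number of blocks of $\sigma_A$ with more than $w+id$ symbols, modulo $d+1$.
> 4. The receiver names an $i$ for which $\tau_A$ gives the same residue. Blocks of $\sigma_A$ with more than $w+id$ symbols are *long*, and the others are *short*. Let $A'$ be the union of the long blocks.
> 5. The parties apply Lemma III.1, with $v=u^2$, to the bits $\mathbf 1[y\in A']$, $y\in A$. The receiver then sends $r=|D\cap(A\setminus A')|$.
> 6. The transmitter sends $r$ checks of the vector of labels indexed by $A\setminus A'$, over the field of size $2^{\lceil\log(|A|+1)\rceil}$. Both parties replace $A$ by $A'$.
>
> After the loop:
>
> 7. If $|A\cap D|=1$, the transmitter sends the VT syndrome of $\sigma_A$.
> 8. The parties apply Lemma III.2, once, to the nonempty short blocks from all passes.

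**Theorem III.4.** Let $2\le d<\lambda/2$. For all $\sigma$ and $D$, Protocol 2 delivers $\sigma$ to the receiver in polynomial time, and
$$N_{T\to R}\le\big(1+10/u+o(1)\big)d\log n,\qquad N_{R\to T}=O(\log d+u\log u).$$

*Proof.* We show by induction that both parties know $A$ and $|A\cap D|$ at the start of each pass. The coloring in Step 1 exists by averaging and is found by search. No anchor is deleted, so each block of $\tau_A$ is the corresponding block of $\sigma_A$ with its deleted symbols removed.

Say that a block *crosses* a threshold $t$ if it has more than $t$ symbols in $\sigma_A$ and at most $t$ in $\tau_A$. At most $d$ blocks lose symbols. Each loses at most $d$, so it crosses at most one of the $d+1$ thresholds $w+id$. Some threshold is therefore crossed by no block.

At each threshold, the counts for $\sigma_A$ and $\tau_A$ differ by the number of crossing blocks, which lies between $0$ and $d$. The residues thus agree exactly when no block crosses. Hence Step 4 is possible, and afterwards the receiver knows which survivors lie in $A'$.

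Step 5 reveals all of $A'$ to the receiver and $|A'\cap D|$ to the transmitter. Only the $r$ labels of deleted symbols are erased in Step 6. The receiver therefore learns the symbol set of each short block.

A long block contains at least $w$ consecutive non-anchors, and each of its non-anchors lies in a deficient window. The non-anchors form at least half of the block. Consequently
$$|A'|\le2w\,|A|/P=|A|\,n^{-\eta}.$$
Let $A_j$ be the set $A$ after $j$ passes, so that $|A_j|\le n^{1-j\eta}$. A further pass requires $|A_j|\ge2$. The number $J$ of passes therefore satisfies $1\le J\le1/\eta\le u$.

After Step 7 the receiver knows $\sigma_{A_J}$. The short blocks from all passes are disjoint and have at most $w+d^2\le\lambda^6$ symbols each, so Step 8 recovers their orders. The receiver now works backwards. The sequence $\sigma_{A_{j+1}}$ is the concatenation of the long blocks of $\sigma_{A_j}$, and cutting it before the anchors of that pass separates them. The order of all those anchors is visible in $\tau$. The long and short blocks can thus be assembled into $\sigma_{A_j}$. This ends with $\sigma_{A_0}=\sigma$.

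To count forward bits, let $j(x)$ be the largest $j$ with $x\in A_j$, for each $x\in D$. Steps 6 and 7 spend at most $\log|A_{j(x)}|+1$ bits on $x$. Because pass $J$ took place, at least two deleted symbols have $j(x)\ge J-1$. Altogether these steps cost at most
$$d\log n+d-2(J-1)\eta\log n.\tag{4}$$

If $d<u$, then $k\le u$. By (2), the $J$ seeds cost at most $(2J\eta+o(1))\log n$ bits. Together with (4), this is at most $(d+2/u+o(1))\log n$.

If $d\ge u$, then $J=1$. The single seed costs at most $(6+o(1))\log n\le(6/u+o(1))d\log n$ bits.

In both cases Steps 1, 6 and 7 cost at most $(1+6/u+o(1))d\log n$ bits. Over all passes, Step 3 costs at most $u(d+1)\lceil\log(d+1)\rceil=o(d\log n)$ bits, and Step 5 costs at most $u(2/u^2+o(1))d\log n$ bits. Step 8 costs at most $(2/u+o(1))d\log n$ bits. The forward bound follows.

Each pass uses $O(\log(du))$ feedback bits, and so does Step 8. There is one pass if $d\ge u$, and there are at most $u$ passes if $d<u$. ∎

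For $d=1$, the VT syndrome of $\sigma$ takes $\lceil\log n\rceil$ bits and needs no feedback. In Theorems III.3 and III.4 the feedback is $o(d\log n)$, and $11/u<\varepsilon$. Together with (3), this proves the main result.

**Theorem III.5.** For every $\varepsilon\in(0,1)$ there is an $n_0$ such that the following holds for all $n\ge n_0$ and $1\le d\le n$. A deterministic protocol running in time $n^{O(1)}$ recovers every permutation of $[n]$ from every pattern of $d$ deletions, with
$$N_{T\to R}+N_{R\to T}\le(1+\varepsilon)\log\frac{n!}{(n-d)!},\qquad N_{R\to T}=O\Big(\log d+\frac1\varepsilon\log\frac2\varepsilon\Big).$$

## IV. Synchronization with a Single Feedback Bit

The receiver's choices in Protocol 1 were justified by averaging. This suggests that the transmitter make them at random. The receiver can tell with certainty whether they were adequate, so it only has to report success or failure.

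Let $k=u^2$ and $P=dw^2\lambda$. Successor syndromes of $\sigma$ and $\sigma_M$ are taken with $W=n$.

> **Protocol 3: One Feedback Bit**
>
> 1. The transmitter draws, uniformly and independently, a coloring $\chi\in\mathcal C(k,P)$, a color $c$, a residue $\theta$ modulo $w$, and an index $a$ for Lemma III.2. Let $M=\chi^{-1}(c)$. The anchors are the entries of $\sigma_M$ whose positions are congruent to $\theta$.
> 2. It sends these four choices, $\lfloor d/u\rfloor$ successor syndromes of $\sigma_M$, and $\lfloor(1+1/u)d\rfloor$ checks of the label vector. It also sends the message of Lemma III.2 for index $a$ and the nonempty blocks with at most $w^2$ symbols.
> 3. The receiver tests, in order, whether (i) $|M\cap D|\le d/u$; (ii) the spoiled runs contain at most $d/u$ symbols; (iii) every block meeting $D$ has at most $w^2$ symbols; (iv) $a$ is good. It sends one bit stating whether all four tests passed.
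> 4. If a test failed, the transmitter sends $d$ successor syndromes of $\sigma$.

**Theorem IV.1.** Let $n\ge n_0(\varepsilon)$ and $1\le d\le n$. Protocol 3 runs in polynomial time, always delivers $\sigma$, and uses one feedback bit. For all $\sigma$ and $D$, the expectation over the transmitter's choices satisfies $\mathbb E[N_{T\to R}]\le(1+\varepsilon)G$.

*Proof.* The receiver can perform test (i) directly. If it passes, the receiver learns $\sigma_M$ and can perform (ii). If that passes, $(\ast)$ shows that it learns all labels, so it can perform (iii) and (iv). If these pass, Lemma III.2 restores every damaged block, and the other blocks are read from $\tau$. If any test fails, Step 4 restores $\sigma$ by Lemma II.1.

We now bound the probability of failure. Since $\mathbb E|M\cap D|=d/u^2$, condition (i) fails with probability at most $1/u$. Each symbol is an anchor with probability $1/(kw)$. So, except with probability $1/u$, at most $d/(uw)$ anchors are deleted.

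Consider the windows of $\sigma$ that lie within $w^2$ positions of a deleted symbol. Consider also the windows of $\tau$ that contain or border a place from which a symbol was deleted. There are at most $4dw^2$ of these in all, and they do not depend on the random choices. Except with probability $4/\lambda$, none of them is deficient. Assume this.

Every spoiled run then has fewer than $w$ symbols, since otherwise it would contain one of these windows of $\tau$. With at most $d/(uw)$ deleted anchors, this gives (ii).

If a block containing $x\in D$ had more than $w^2$ symbols, it would contain $w^2$ consecutive non-anchors within $w^2$ positions of $x$. These would split into $w$ windows, each meeting $M$, and so would include an anchor. This contradiction gives (iii).

Finally, $a$ is independent of the blocks, so (iv) fails with probability at most $1/u$. Step 4 is thus needed with probability at most $3/u+o(1)$, and it costs $3d\lambda$ bits.

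The four choices cost $O(\log d+\log\log n)=o(d\log n)$ bits. Hence
$$\mathbb E[N_{T\to R}]\le\Big(\frac3u+1+\frac1u+\frac2u+\frac9u+o(1)\Big)d\log n .$$
The theorem follows from $15/u<\varepsilon$ and (3). ∎

**Remark IV.2.** If $D$ is uniformly random, as in [1], the transmitter can fix its four choices as a function of $\sigma$ so as to minimize the mean cost over $D$. This makes Protocol 3 deterministic with the same average bound. For bounded $d$, the minimization takes polynomial time. For $d$ larger than a constant depending on $\varepsilon$, Theorem III.5 already uses fewer than $6(d-1)$ feedback bits. So, for fixed $\varepsilon$, large $n$ and every $d$, the forward bound in (1) can be replaced by $(1+\varepsilon)G$, deterministically and in polynomial time, while keeping the feedback bound in (1).

## V. Synchronization with Constant Feedback in the Worst Case

Without a bound on running time, the feedback can be made independent of $d$ as well. The argument adapts Orlitsky's scheme [2]: a first message leaves a short list of candidates, and the receiver then selects a hash that separates them. A slightly longer first message makes the list size constant. Constant feedback plays a comparable role for adversarial channels in [15].

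**Theorem V.1.** For $n\ge n_0(\varepsilon)$ and $1\le d\le n$, there is a deterministic three-message protocol, not necessarily efficient, that recovers every $\sigma$ from every pattern of $d$ deletions with
$$N_{T\to R}\le(1+\varepsilon)G,\qquad N_{R\to T}\le3\log(1/\varepsilon)+19 .$$

*Proof.* Let $\mu=2^G\ge n$. Give each permutation an independent uniform *tag* of $\lceil(1+1/u)G\rceil$ bits. For a fixed $\tau$, the probability that some $4u+1$ of its parents share a tag is at most
$$\mu^{4u+1}\mu^{-4u(1+1/u)}=\mu^{-3}.$$
Each permutation has $\binom nd\le\mu$ subsequences of length $n-d$. So each of these events is mutually independent of all but at most $\mu^2-1$ others.

The Lovász local lemma [16] states that events of probability at most $p$, each mutually independent of all but $\Delta$ others, can all be avoided when $\mathrm ep(\Delta+1)\le1$. It applies because $\mu\ge3$. Fix tags such that no $\tau$ has more than $4u$ parents with the same tag.

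Let $\log Q=\max\{\lceil G/u\rceil,\log(16u^3)\}$. There are $Q^{2u}\ge\mu^2$ polynomials over $\mathbb F_Q$ of degree less than $2u$. Each permutation shares a subsequence of length $n-d$ with fewer than $\mu^2$ others. We can therefore greedily assign such a polynomial $f_\sigma$ to each $\sigma$ so that distinct parents of any $\tau$ receive distinct polynomials.

The transmitter sends its tag, which leaves at most $4u$ candidates. They form fewer than $8u^2$ pairs, and the polynomials of each pair agree at fewer than $2u$ points. Among $16u^3$ fixed elements of $\mathbb F_Q$, some element $a$ thus separates all candidates. The receiver names $a$, and the transmitter returns $f_\sigma(a)$.

The forward cost is at most $(1+2/u)G+3\log u+5$, which is at most $(1+\varepsilon)G$ for large $n$. The feedback is $3\log u+4$ bits, and $u<32/\varepsilon$. ∎

## VI. Conclusion

For sufficiently long rankings, the genie-aided limit for $d$ deletions can be approached within any fixed factor $1+\varepsilon$. This is possible deterministically, in polynomial time and in the worst case, with $O(\log d)+O_\varepsilon(1)$ feedback bits. Two questions are not settled here. The first is whether the constant feedback of Theorem V.1 can be attained in deterministic polynomial time for all $d$. The second is whether the factor $1+\varepsilon$ is possible in the worst case with no feedback at all.
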